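# A Short Proof of the Two-Policy Structure in Age of Incorrect Information Minimization With Hybrid ARQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing the Age of Incorrect Information (AoII) of a finite irreducible Markov source over a noisy hybrid ARQ link, under a constraint on the expected transmission rate. Bountrogiannis, Ephremides, Tsakalides, and Tzagkarakis state that a mixture of two stationary Lagrangian-optimal policies, with an explicit mixing probability, is optimal. We give a short proof that uses only compactness, convexity, and textbook facts about Markov chains. When the component policy is drawn once, the proof covers every such source and gives their mixing probability. When it is redrawn independently at every regeneration, their statement is false in general: we exhibit a three-state source for which no such mixture is optimal. We prove the redrawn form, with a corrected probability, under a weakened version of their unichain premise.

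**Index Terms.** Age of Incorrect Information, constrained Markov decision processes, hybrid ARQ, occupation measures.

## I. Introduction

A monitor that tracks a remote source needs timely updates, but each update consumes energy and channel time. The Age of Information [1] measures timeliness by the age of the newest delivered sample, so it grows even while the monitor is right. The Age of Incorrect Information (AoII) [2] counts only the time spent in error. For a source $S_t$ and an estimate $W_t$, it is

$$\delta_t \triangleq t-\max\{u\le t: S_u=W_u\}.$$

General discrete-time Markov sources are studied in [3], [4]. The main theorem of Bountrogiannis *et al.* [3, Thm. 1] concerns a rate-constrained link with hybrid automatic repeat request (HARQ), and states that a mixture of two stationary policies is optimal. Its proof checks five hypotheses and then imports seven results from Sennott's theory of countable constrained Markov decision processes (CMDPs) [5], which extends the Lagrangian method of Beutler and Ross [6].

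A second approach to CMDPs uses occupation measures. Ross [7] bounded the number of randomizations by the number of constraints in finite unichain models. Altman and Shwartz [8] and Borkar [9] developed the countable-state theory, and Feinberg and Rothblum [10] studied the splitting of a policy at one state. Our proof takes these ideas from them, but uses none of their theorems.

Two recent works are especially close. Sun and Pappas [11] treat a finite multichain estimation problem by drawing a policy once and steering into its recurrent class, as we do. Luo and Pappas [12, Thm. 1(d)] give the mixing formula (5) below for finite unichain models. Both rely on finite-dimensional polytopes, whereas the AoII is unbounded.

This paper contributes the following.

- We give a self-contained proof of the two-policy structure for every finite irreducible source, with the policy drawn once. We choose one optimal occupation measure and show that the measures it dominates lie on a line segment. The endpoints are the two policies. No Bellman equation, discounting, limit of policies, or extreme-point theorem is needed.
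- The same argument permits redrawing at every regeneration, with a corrected probability, provided that the Lagrangian-optimal stationary policies are unichain.
- Two examples show why the redrawn form needs these changes. Stationary policies are known to be insufficient in general multichain CMDPs [13], [14], and our first example shows that this obstruction occurs within the model of [3].

## II. Problem Definition

### A. Communication Model

The model is that of [3]. The source is an irreducible Markov chain on $\{1,\dots,N\}$ with transition probabilities $p_{i,j}$. The system state is $X_t=(S_t,W_t,\delta_t,r_t)$, where $r_t\in\{0,\dots,r_{\max}\}$ counts the packets received for the current sample and $r_{\max}<\infty$.

In each slot the transmitter waits ($y_t=0$) or transmits ($y_t=1$). A transmission is decoded with probability $d(r_t)\in(0,1)$, independently of the source transition. After a decoding $W_{t+1}=S_t$, and otherwise $W_{t+1}=W_t$. The AoII becomes $0$ if $S_{t+1}=W_{t+1}$, and otherwise increases by one.

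The packet count increases after a failed transmission with $S_{t+1}=S_t\ne W_t$, and otherwise returns to $0$. At $r_{\max}$ it may either saturate or reset, since the convention plays no role below. The states with zero AoII form the regeneration set

$$\mathcal C\triangleq\{(z,z,0,0):1\le z\le N\}.$$

### B. Optimization Problem

Policies may be randomized and history dependent. A *stationary* policy is a deterministic function of the state, unless we call it randomized. Fix an initial state and a budget $R\in(0,1]$.

**Definition 1 (Constrained Problem).**

$$
\begin{aligned}
\text{Minimize}\quad &\bar J_\psi\triangleq\limsup_{T\to\infty}\frac1T\,\mathbb E_\psi\sum_{t<T}\delta_t\\
\text{subject to}\quad &\bar R_\psi\triangleq\limsup_{T\to\infty}\frac1T\,\mathbb E_\psi\sum_{t<T}y_t\le R .
\end{aligned}\tag{1}
$$

**Definition 2 (Lagrangian Problem).** For $\lambda\ge0$, a policy is *$\lambda$-optimal* if, from every initial state, it minimizes

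$$\limsup_{T\to\infty}\frac1T\,\mathbb E_\psi\sum_{t<T}(\delta_t+\lambda y_t).\tag{2}$$

Such policies exist, as shown in Appendix A. For each $\lambda$, choose any one of them and let $R_\lambda$ be its rate. As in [3], put

$$\lambda^+\triangleq\inf\{\lambda\ge0:R_\lambda\le R\},\qquad \lambda^-\triangleq\sup\{\lambda\ge0:R_\lambda\ge R\}.\tag{3}$$

If the second set is empty, we call the constraint *slack* and set $\lambda^-=0$.

## III. Optimal Policy Structure

There are two ways to randomize between two policies on $\mathcal C$.

**Definition 3 (Mixtures).** A mixture of $\psi^-$ and $\psi^+$ with probability $\alpha$ selects $\psi^-$ with probability $\alpha$, and $\psi^+$ otherwise. A *single-draw* mixture waits until it first reaches $\mathcal C$, selects there, and keeps its selection. A *redrawn* mixture selects independently at time $0$ and at every later visit to $\mathcal C$.

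**Theorem 1.** *For every finite irreducible source and every $R\in(0,1]$, there are stationary policies $\psi^+,\psi^-$, with rates $R^+,R^-$ independent of the initial state, such that the following hold from every initial state.*

*(i) We have $\lambda^+\le\lambda^-<\infty$, and each of the two policies is both $\lambda^+$-optimal and $\lambda^-$-optimal.*

*(ii) Either $R^+<R<R^-$ or $\psi^+=\psi^-$. In the first case, the single-draw mixture with probability*

$$\rho\triangleq\frac{R-R^+}{R^--R^+}\tag{4}$$

*is optimal for (1) and has rate $R$. In the second case, the common policy is optimal for (1), and has rate $R$ unless the constraint is slack.*

*(iii) Suppose that $\psi^+\neq\psi^-$ and that every $\lambda^+$-optimal stationary policy has a single recurrent class. Then $\psi^+$ and $\psi^-$ differ at exactly one state $x$. If $\nu^\pm$ are their stationary distributions, the redrawn mixture with probability*

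$$q\triangleq\frac{\rho\,\nu^-(x)}{\rho\,\nu^-(x)+(1-\rho)\,\nu^+(x)}\tag{5}$$

*is optimal for (1) and has rate $R$.*

*Proof.* The AoII has a geometric tail uniformly over policies, so (1) becomes a linear problem on a compact set of measures. A suitably chosen minimizer splits into at most two deterministic pieces, which give $\psi^+$ and $\psi^-$. Appendix A contains the complete argument. ∎

Parts (i) and (ii) are the assertions of [3, Thm. 1] with the selection made once, and they need no additional hypothesis. They also cover the degenerate cases in which (4) is undefined. A single-draw mixture meets the budget in expectation, which is what (1) requires.

The renewal analysis in [3], however, redraws independently with probability $\rho$, and takes the model to be unichain. That premise fails for $N\ge2$, because the always-wait policy has one recurrent class for each value of $W$. Part (iii) asks for it only among $\lambda^+$-optimal policies. The next section shows that the redrawn form, as printed in [3], is false.

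## IV. Limits of Redrawn Mixtures

The first example shows that the unichain hypothesis in (iii) cannot simply be dropped.

**Proposition 1.** *Let $d\equiv3/4$, $0<R<4/21$, $X_0=(3,3,0,0)$, and*

$$(p_{i,j})=\begin{bmatrix}1/2&0&1/2\\0&1/2&1/2\\1/2&1/2&0\end{bmatrix}.$$

*No redrawn mixture of two stationary policies, with any probability, is optimal for (1).*

The second shows that (4) need not give the right rate under redrawing, even when both components are unichain.

**Proposition 2.** *Let $N=2$, $p_{1,1}=p_{2,2}=3/4$, $d\equiv1/2$, and $R=11/39$. The policies "transmit when $\delta\ge1$" and "transmit when $\delta\ge2$" are unichain and $\frac74$-optimal. Their rates are $1/3$ and $3/13$, so (4) gives $\rho=1/2$. Their redrawn mixture with probability $1/2$ has rate $7/25\ne R$.*

Both propositions are proved in Appendix B. Neither is used in the proof of Theorem 1.

## V. Conclusion

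For finite irreducible sources, the two-policy structure follows from a uniform tail bound, the ability to steer the estimate to any value, and the fact that there is only one constraint. A single draw always suffices. Redrawing at every regeneration is optimal under the unichain hypothesis of Theorem 1(iii), with probability (5), and can fail without it. We have not characterized the sources that satisfy this hypothesis.

## Appendix

### A. Proof of Theorem 1

We use two textbook facts about countable Markov chains [15, Ch. 5].

- **(F1)** Each positive recurrent class carries exactly one stationary distribution, and every stationary distribution is a mixture of these.
- **(F2)** Let $x$ be positive recurrent, and let $\nu$ be the stationary distribution of its class. Then $\nu/\nu(x)$ gives the expected numbers of visits during an excursion from $x$, counting the start but not the return. If the chain reaches $x$ almost surely, its visit frequencies converge to $\nu$, almost surely and in mean.

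For a randomized stationary policy, multiplying by the action probabilities gives the expected counts and frequencies of state–action pairs.

#### 1) From policies to measures

A *flow*, or stationary occupation measure, is a probability distribution $\mu$ on state–action pairs such that

$$\mu(x')=\sum_{x,y}\mu(x,y)P(x'\mid x,y)\quad\text{for all }x',\tag{6}$$

where $\mu(x)\triangleq\mu(x,0)+\mu(x,1)$. Write $\bar J(\mu)$ and $\bar R(\mu)$ for the means of $\delta$ and $y$ under $\mu$. To *follow* $\mu$ is to take action $y$ with probability $\mu(x,y)/\mu(x)$ at each state $x$ in its support. By (6), $\mu$ is stationary for the resulting chain, whose recurrent classes we call the *classes* of $\mu$.

For any policy and initial state, define

$$\mu_T(x,y)\triangleq\frac1T\sum_{t<T}\Pr(X_t=x,\,y_t=y).$$

A policy *attains* $\mu$ if $\mu_T\to\mu$ pointwise from every initial state.

**Lemma 1.** *The flows form a convex, compact subset of $\ell^1$, on which $\bar J$ and $\bar R$ are continuous. For any policy and initial state, every subsequence of $(\mu_T)$ has a further subsequence that converges to a flow, with convergence of $\bar J$ and $\bar R$.*

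*Proof.* Let $p$ be the least positive $p_{i,j}$, and put $\varepsilon\triangleq\big(p\,(1-\max_r d(r))\big)^N>0$. There is a source path of fewer than $N$ steps from $S_t$ to $W_t$. Whatever the policy and the past, with probability at least $\varepsilon$ the source takes this path while nothing is decoded. Hence each block of $N$ slots contains a visit to $\mathcal C$ with conditional probability at least $\varepsilon$, and

$$\Pr(\delta_t\ge kN)\le(1-\varepsilon)^k\qquad\text{for }t\ge kN.\tag{7}$$

Starting from a flow $\mu$ and following it, we get $\mu(\delta\ge kN)\le(1-\varepsilon)^k$. Since $\delta_t\le\delta_0+t$, we also get $\mu_T(\delta\ge\delta_0+kN)\le(1-\varepsilon)^k$ for every policy and every $T$.

Only finitely many pairs have a given AoII. By diagonal extraction and these tail bounds, any sequence of flows, or of the measures $\mu_T$, has a subsequence that converges in $\ell^1$ together with $\bar J$ and $\bar R$. The limit is a flow, because (6) passes to $\ell^1$ limits and $\mu_T$ satisfies (6) up to $1/T$. ∎

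Let $K$ be a class of a flow $\mu$. By (7), it contains some state $(z,z,0,0)$. Let $\psi_K$ be the randomized stationary policy that follows $\mu$ on $K$ and, outside $K$, transmits exactly when the source equals $z$.

**Lemma 2.** *The policy $\psi_K$ enters $K$ almost surely and attains $\mu(\cdot\mid K)$. Consequently, every flow is attained.*

*Proof.* The source visits $z$ infinitely often, so the rule "transmit exactly at $z$" eventually delivers $z$. The estimate then stays at $z$, and the next visit of the source to $z$ produces $(z,z,0,0)$. Thus $\psi_K$ cannot avoid $K$ forever, and (F1) and (F2) apply. To attain $\mu$, use $\psi_K$ with probability $\mu(K)$. ∎

By Lemmas 1 and 2, the optimal values of (1) and (2) are achieved from every initial state, and equal $v(R)$ and $g_\lambda$, where

$$v(u)\triangleq\min_{\bar R(\nu)\le u}\bar J(\nu),\qquad g_\lambda\triangleq\min_\nu\big[\bar J(\nu)+\lambda\bar R(\nu)\big].\tag{8}$$

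Both minima are over flows. Always waiting yields a flow of rate $0$, so $v(u)$ is finite for all $u\ge0$.

#### 2) A line segment

Among the flows of rate at most $R$, keep those with the least $\bar J$. Among these, keep those with the greatest $\bar R$. Among these, choose $\mu$ to maximize $\|\mu\|^2\triangleq\sum_{x,y}\mu(x,y)^2$. Each choice is possible by Lemma 1.

Call a flow $\nu$ a *part* of $\mu$ if $\nu\le c\mu$ for some constant $c$. Call a part *proper* if it vanishes at some pair where $\mu$ is positive.

**Lemma 3.** *There are at most two proper parts. If there are two, they can be labeled $\nu^+,\nu^-$ so that $\bar R(\nu^+)<\bar R(\mu)=R<\bar R(\nu^-)$, and $\mu$ is a convex combination of them.*

*Proof.* Let $\nu,\nu'$ be parts, and suppose that $\bar R(\nu)=\bar R(\nu')$ or that $\bar R(\mu)<R$. For small $\eta>0$, the measures $\mu\pm\eta(\nu-\nu')$ are flows of rate at most $R$. Their average is $\mu$, so both have the least $\bar J$, and then both have the greatest $\bar R$. Their squared norms average to $\|\mu\|^2+\eta^2\|\nu-\nu'\|^2$. Hence $\nu=\nu'$.

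It follows that $\bar R(\mu)=R$ whenever there are two distinct parts. It also follows that the linear function $\bar R$ is one-to-one on the convex set of parts, so this set is an interval on a line through $\mu$.

A proper part must be an endpoint of the interval. Otherwise, a nonnegative coordinate that vanishes at this interior point would vanish on the whole interval, including at $\mu$. Since $\mu$ is not proper, the claims follow. ∎

#### 3) The two policies

Say that $\mu$ *randomizes* at $x$ if $\mu(x,0)$ and $\mu(x,1)$ are both positive. There are three cases.

*Case A: no randomization and one class $K$.* Take $\psi^+=\psi^-=\psi_K$ and $\nu^+=\nu^-=\mu$.

*Case B: no randomization and several classes.* Each $\mu(\cdot\mid K)$ is a proper part. By Lemma 3 there are exactly two classes $K^\pm$, with $\nu^\pm=\mu(\cdot\mid K^\pm)$. Take $\psi^\pm=\psi_{K^\pm}$.

*Case C: randomization at a state $x$, in a class $K$.* For $y\in\{0,1\}$, let $\psi^y$ be $\psi_K$ with the action at $x$ fixed to $y$. It agrees with $\psi_K$ until $x$ is reached, so it reaches $x$ almost surely from every state. Let $\gamma^y$ be its expected state–action counts during an excursion from $x$. Apply (F2) to $\psi_K$ and condition on the first action of the excursion. This gives

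$$\mu\,\mathbb 1_K=\mu(x,0)\,\gamma^0+\mu(x,1)\,\gamma^1 .$$

Thus $\gamma^y$ has finite mass, and its normalization $\nu^y$ is a part of $\mu$ that is attained by $\psi^y$. This part is positive at $(x,y)$ and zero at $(x,1-y)$. Therefore $\nu^0$ and $\nu^1$ are the two proper parts. Both are carried by $K$, so $K$ is the only class of $\mu$.

If $\mu$ randomized at another state $x'$, the same construction would give a proper part that uses exactly one action at $x'$. But each of $\nu^0,\nu^1$ uses both actions at $x'$ or neither. Hence $\psi^0$ and $\psi^1$ are deterministic. Label them $\psi^\pm$ according to Lemma 3.

In every case, $\psi^\pm$ is stationary and attains $\nu^\pm$. In Case A it attains $\mu$, so it is optimal. In Cases B and C, Lemma 3 gives $R^+<R<R^-$, and comparing rates identifies the weights:

$$\mu=\rho\,\nu^-+(1-\rho)\,\nu^+.\tag{9}$$

Since $\mathcal C$ is reached almost surely, the single-draw mixture attains (9). It is therefore optimal and has rate $R$. This proves (ii), except for the rate in Case A, which is settled in the next step.

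#### 4) The multipliers

The function $v$ is finite, convex, and nonincreasing on $[0,\infty)$. Let $-a$ and $-b$ be its right and left derivatives at $R>0$, so that $0\le a\le b<\infty$. By (8),

$$g_\lambda=\min_{u\ge0}\,[v(u)+\lambda u].\tag{10}$$

Apply Lemma 1 to the chosen $\lambda$-optimal policy, along times at which its expected average rate tends to $R_\lambda$. We obtain a flow of rate $R_\lambda$ and Lagrangian cost $g_\lambda$. Hence $R_\lambda$ is a minimizer in (10).

The convex function in (10) has right and left derivatives $\lambda-a$ and $\lambda-b$ at $R$. Thus $R_\lambda>R$ for $\lambda<a$, and $R_\lambda\le R$ for $\lambda>a$. Likewise, $R_\lambda\ge R$ for $\lambda<b$, and $R_\lambda<R$ for $\lambda>b$. Therefore $\lambda^+=a$ and $\lambda^-=b$.

For $\lambda\in[a,b]$, the point $u=R$ is a minimizer in (10). If $\bar R(\mu)<R$, then $v$ is constant on $[\bar R(\mu),R]$, so $b=0$. Hence, whether or not $\bar R(\mu)=R$,

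$$\bar J(\mu)+\lambda\bar R(\mu)=v(R)+\lambda R=g_\lambda\qquad\text{for }\lambda\in[a,b].$$

No flow costs less than $g_\lambda$, and $\mu$ is an average of $\nu^\pm$ with positive weights. So both cost exactly $g_\lambda$, which proves (i).

Suppose that $\bar R(\mu)<R$. Then $b=0$, so $R_\lambda<R$ for all $\lambda>0$. Also $R_0<R$. Otherwise, mixing $\mu$ with a flow of rate $R_0$ and AoII $g_0$ would give an optimal flow of rate $R$, contrary to the choice of $\mu$. The constraint is therefore slack, which completes (ii).

#### 5) Redrawing

In Case B, consider the stationary policy equal to $\psi^-$ on $K^-$ and to $\psi^+$ elsewhere. It enters $K^+\cup K^-$ almost surely, and both classes have Lagrangian cost $g_{\lambda^+}$. It is thus $\lambda^+$-optimal and has two recurrent classes. So the hypotheses of (iii) leave only Case C, where the policies differ only at $x$.

Between consecutive selections the AoII strictly increases. Hence $x$ occurs at most once per selection, and the selection has no effect until $x$ occurs. Each visit to $x$ is therefore decided by a fresh independent coin. By (9), the probability of the action $\psi^-(x)$ is

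$$q=\frac{\rho\,\nu^-(x)}{\mu(x)}=\frac{\mu(x,\psi^-(x))}{\mu(x)}.$$

The redrawn mixture thus induces the same state–action process as $\psi_K$, which attains $\mu$. This proves (iii). ∎

### B. Proofs of Propositions 1 and 2

Given constants $\lambda,g$ and a function $h$ of the state that grows at most linearly in $\delta$, put

$$e(x,y)\triangleq\delta+\lambda y+\sum_{x'}P(x'\mid x,y)h(x')-h(x)-g.$$

By (6) and the tail bound in Lemma 1, every flow $\nu$ satisfies

$$\bar J(\nu)+\lambda\bar R(\nu)=g+\sum_{x,y}\nu(x,y)\,e(x,y).\tag{11}$$

In both examples $d$ is constant, so the packet count can be ignored.

*Proof of Proposition 1.* Take $\lambda=3/4$ and $g=4/3$. The pairs $(s,w)$ fall into five types, with the following transition laws.

| Type | Next type after waiting | Next type after transmitting |
|---|---|---|
| $A_0$: $s=w\ne3$ | $\frac12A_0+\frac12A_2$ | $\frac12A_0+\frac12A_2$ |
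| $A_1$: $\{s,w\}=\{1,2\}$ | $\frac12A_1+\frac12A_2$ | $\frac38A_0+\frac18A_1+\frac12A_2$ |
| $A_2$: $s=3\ne w$ | $\frac12A_0+\frac12A_1$ | $\frac18A_0+\frac18A_1+\frac34B_1$ |
| $B_0$: $s=w=3$ | $B_1$ | $B_1$ |
| $B_1$: $s\ne3=w$ | $\frac12B_0+\frac12B_1$ | $\frac38A_0+\frac38A_2+\frac18B_0+\frac18B_1$ |

The next AoII is $0$ in types $A_0,B_0$ and is $\delta+1$ in the others. With $h$ as below, substitution gives the listed values of $e$.

| Type | $h$ | $e(x,0)$ | $e(x,1)$ |
|---|---|---|---|
| $A_0$ | $0$ | $0$ | $\frac34$ |
| $A_1$ | $\frac{12}5\delta+\frac65$ | $\frac9{10}\delta+\frac35$ | $0$ |
| $A_2$ | $\frac{11}5\delta+\frac7{15}$ | $0$ | $\frac35\delta+\frac25$ |
| $B_0$ | $0$ | $0$ | $\frac34$ |
| $B_1$ | $2\delta-\frac23$ | $0$ | $\frac3{40}\delta+\frac54$ |

Thus $e\ge0$, with equality exactly for the actions of the policy $f$ that transmits in type $A_1$ and waits elsewhere. Under $f$, the $A$-types form a closed set, and so do the $B$-types. By Lemma 1, each set carries a flow that uses only the actions of $f$.

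On the $B$-types, such a flow has rate $0$. On the $A$-types, it gives $A_2$ mass $1/3$, because the source has the uniform stationary distribution. Its rate $m$ is the mass of $A_1$, so $m=\frac18m+\frac12\cdot\frac13$ and $m=4/21$.

Some mixture of these two flows has rate $R$. By (11), it follows that $v(R)=\frac43-\frac34R$, and that every optimal flow has rate exactly $R$ and uses only the actions of $f$.

Suppose that a redrawn mixture is optimal from $x_0=(3,3,0,0)$, and let $\nu$ be a limit flow given by Lemma 1. Then $\nu$ is optimal. Since $R<4/21$, it puts mass on the $B$-types. Every class meets $\mathcal C$, so $\nu(x_0)>0$.

The mixture starts afresh at each visit to $x_0$. By the elementary renewal theorem, $\nu(x_0)>0$ forces the mean return time to be finite. By the renewal-reward theorem, $\nu$ is then proportional to the expected state–action counts of one excursion from $x_0$. So that excursion almost surely uses only the actions of $f$. But $f$ never transmits when started at $x_0$. Hence $\bar R(\nu)=0\ne R$, a contradiction. ∎

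*Proof of Proposition 2.* The AoII moves from $0$ to $1$ with probability $1/4$. From $\delta\ge1$, it increases with probability $3/4$ after waiting and $1/2$ after transmitting, and otherwise resets. Both policies can reach $(1,1,0,0)$ from every state, so they are unichain.

Take $\lambda=7/4$, $g=5/4$, $h=0$ at $\delta=0$, and $h=2\delta+3$ for $\delta\ge1$. At $\delta=0$ we get $e(x,y)=\frac74y$. For $\delta\ge1$ we get $e(x,0)=(\delta-1)/2$ and $e(x,1)=0$. Thus $e\ge0$, and both policies use only actions with $e=0$. By (11) and Lemma 1, both are $\frac74$-optimal.

By symmetry, the lengths and transmission counts of the cycles between visits to $\mathcal C$ are independent and identically distributed. Their means are $3/2$ and $1/2$ for the first policy, and $13/8$ and $3/8$ for the second. The rates are therefore $1/3$ and $3/13$, with average $11/39$. Redrawing with probability $1/2$ gives the rate

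$$\frac{1/2+3/8}{3/2+13/8}=\frac7{25}\ne\frac{11}{39}.$$

∎
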